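# A short proof of weak duality for random-payoff zero-sum games with joint chance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Leung and Lisser proved that, in a matrix game with random payoffs and joint chance constraints, the maximizer's optimal value is at most the minimizer's when both confidence levels $\alpha,\beta$ exceed $1/2$. We prove this in a few lines by evaluating the payoff at a single realization of the matrix. The proof covers every distribution, requires only $\alpha+\beta>1$, and uses no minimax theorem, linear programming duality or discretization. The condition $\alpha+\beta>1$ is the weakest possible if the distribution is unrestricted. As supplements, we extend the inequality to $\alpha+\beta=1$ for distributions with connected support and give a sufficient condition for equality.

*Keywords:* Stochastic programming; Zero-sum game; Joint chance constraints; Weak duality

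## 1. Introduction

Let $A$ be a random real $n\times m$ matrix whose entry $a_{ij}$ is paid by Player II to Player I when they choose row $i$ and column $j$. The entries may have any joint distribution. Write $e_k$ for the all-ones vector in $\mathbb R^k$ and
$$\Delta_k=\{z\in\mathbb R^k: z\ge0,\ z^Te_k=1\}$$
for the set of mixed strategies. Inequalities between vectors or matrices are entrywise.

Fix confidence levels $\alpha,\beta\in(0,1]$. Each player chooses a strategy before $A$ is revealed and seeks the best guarantee that holds, at the required confidence, against all replies at once. Player I solves
$$P^*=\sup\big\{d\in\mathbb R:\ \Pr\{A^Tx\ge d\,e_m\}\ge\alpha\ \text{ for some }x\in\Delta_n\big\},\tag{P}$$
and Player II solves
$$D^*=\inf\big\{t\in\mathbb R:\ \Pr\{Ay\le t\,e_n\}\ge\beta\ \text{ for some }y\in\Delta_m\big\}.\tag{D}$$
We set $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$, and do not assume that optimal solutions exist.

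These are Problems (5) and (6) of Cheng, Leung and Lisser (2016). Their weak duality theorem (Theorem 3.0.1) is the result that holds for general payoff distributions: $P^*\le D^*$ whenever $\alpha>1/2$ and $\beta>1/2$. The purpose of this note is to give a simpler proof of it, under the weaker hypothesis $\alpha+\beta>1$.

Section 2 discusses earlier work. Section 3 contains the proof and examines the condition on the confidence levels. Section 4 gives a sufficient condition for $P^*=D^*$, and Section 5 concludes.

## 2. Literature review

For a deterministic matrix, $P^*=D^*$ is the minimax theorem of von Neumann (1928). Chance constraints were brought to random-payoff games by Charnes, Kirby and Raike (1968). Cassidy, Field and Kirby (1972) studied the best payoff level attainable with a given confidence, and Blau (1974) related two chance-constrained models through a correspondence he called stochastic pseudoduality. Song (1992) handled joint constraints through quantiles of the matrix entries. Komáromi (1992) obtained duality results for probabilistically constrained linear programs. Račko (2021) presents several solution models for matrix games with random payoffs.

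The closest work is Cheng et al. (2016). Their proof starts with the case of finitely many scenarios. It takes optimal solutions, collects for each player the scenarios in which that player's constraints hold, and introduces auxiliary linear programs for the individual scenarios. The idea of comparing the two sets of scenarios comes from their proof. The chain of inequalities used below is the textbook proof of weak duality for matrix games. The simplification is to apply that chain directly to the given strategies at one common scenario. This removes the auxiliary programs, the need for optimal solutions, and the distinction between discrete and general distributions.

Two limits on this comparison should be stated. The text of Cheng et al. available to me ends partway through the discrete case of their proof. Their abstract also announces strong duality under additional assumptions, which I have not seen, so I do not claim that Section 4 recovers that result. I know the works cited from 1968 to 1992, and Račko's thesis, only through abstracts or the account in Cheng et al. I know of no earlier appearance of the proof below, but so elementary an argument may have been noticed before.

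## 3. Weak duality for the stochastic problems

**Theorem 3.1 (Weak duality).** *Let $A$ have any distribution. If $\alpha+\beta>1$, and in particular if $\alpha>1/2$ and $\beta>1/2$, then $P^*\le D^*$.*

**Proof.** Let $(x,d)$ be feasible for (P) and $(y,t)$ feasible for (D). The events $\{A^Tx\ge d\,e_m\}$ and $\{Ay\le t\,e_n\}$ have probabilities summing to more than $1$, so some realization $B$ of $A$ satisfies both inequalities. Since $y\in\Delta_m$ and $x\in\Delta_n$,
$$d=d\,e_m^Ty\ \le\ x^TBy\ \le\ t\,x^Te_n=t.\tag{1}$$
Take the supremum over $d$ and the infimum over $t$. ∎

This is the whole proof of the theorem of Cheng et al. The remaining results are supplements. The first shows that the hypothesis cannot be weakened without restricting the distribution.

**Proposition 3.2 (Sharpness).** *If $\alpha+\beta\le1$, then for all $n,m\ge 1$ there is a random $n\times m$ matrix with $P^*=1$ and $D^*=0$.*

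**Proof.** Let every entry of $A$ equal the same variable $\xi$, where $\Pr\{\xi=1\}=\alpha$ and $\Pr\{\xi=0\}=1-\alpha$. For any strategies, the chance constraints read $\Pr\{\xi\ge d\}\ge\alpha$ and $\Pr\{\xi\le t\}\ge\beta$. The first holds exactly when $d\le1$. Since $0<\beta\le1-\alpha$, the second holds exactly when $t\ge0$. ∎

When $\alpha+\beta=1$, such a failure requires a disconnected support. Recall that the support of $A$ is the smallest closed subset of $\mathbb R^{n\times m}$ containing $A$ with probability one.

**Proposition 3.3 (Boundary case).** *If $\alpha+\beta=1$ and the support $S$ of $A$ is connected, then $P^*\le D^*$.*

**Proof.** For feasible $(x,d)$ and $(y,t)$, consider the closed sets
$$E=\{B\in S:B^Tx\ge d\,e_m\},\qquad F=\{B\in S:By\le t\,e_n\}.$$
They have probabilities at least $\alpha>0$ and $\beta>0$, so both are nonempty. If they were disjoint, the closed set $E\cup F$ would have probability one and would therefore equal $S$, contradicting connectedness. Hence some $B$ lies in both, and (1) gives $d\le t$. ∎

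For example, weak duality holds at $\alpha=\beta=1/2$ whenever the entries are jointly normal, because the support is then an affine subspace.

## 4. A condition for strong duality

Only this section uses the minimax theorem (von Neumann, 1928). It states that for every real $n\times m$ matrix $B$ there are a unique number $v(B)$ and strategies $x\in\Delta_n$, $y\in\Delta_m$ such that
$$B^Tx\ge v(B)\,e_m,\qquad By\le v(B)\,e_n.\tag{2}$$
We compare $A$ with a deterministic matrix, in the spirit of Song's quantile method.

**Proposition 4.1 (Strong duality).** *Assume that $\alpha+\beta>1$, or that $\alpha+\beta=1$ and $A$ has connected support. If a deterministic matrix $B$ satisfies*
$$\Pr\{A\ge B\}\ge\alpha\qquad\text{and}\qquad\Pr\{A\le B\}\ge\beta,$$
*then $P^*=D^*=v(B)$, and both values are attained.*

**Proof.** Choose $x,y$ as in (2). Since they are nonnegative, $A\ge B$ implies $A^Tx\ge v(B)e_m$, and $A\le B$ implies $Ay\le v(B)e_n$. Thus $(x,v(B))$ is feasible for (P) and $(y,v(B))$ is feasible for (D), so $D^*\le v(B)\le P^*$. Theorem 3.1 or Proposition 3.3 gives $P^*\le D^*$. ∎

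**Example 4.2.** Let $\alpha+\beta=1$ and $A=M(\xi)$. Assume that $\xi$ is a real random variable whose support is an interval, and that each entry of $M:\mathbb R\to\mathbb R^{n\times m}$ is continuous and nondecreasing. The support of $A$ is the closure of the image of that interval under $M$, so it is connected. A $\beta$-quantile $q$ of $\xi$ satisfies $\Pr\{\xi\le q\}\ge\beta$ and $\Pr\{\xi\ge q\}\ge\alpha$. Proposition 4.1 with $B=M(q)$ gives $P^*=D^*=v(M(q))$.

## 5. Conclusions

When $\alpha+\beta>1$, the two players' guarantees hold together at some realization, and the payoff there lies between them. This proves weak duality for every payoff distribution, and no larger range of confidence levels works for all distributions. On the boundary $\alpha+\beta=1$, the same argument applies if the support is connected.
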